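# Multipliers without Interior Points: An Exact Ray Criterion for Closed Convex Programs in Fréchet Spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** Closed convex programs with controls and perturbations in Fréchet spaces are studied at feasible points that need not lie in the relative core of the domain of the optimal value function. A multiplier can exist only if the optimal value is finite and does not fall with infinite slope along any single ray. This test is shown to be sufficient, for all closed proper convex costs with a given effective domain, if and only if every absolutely convergent series of feasible directions has its sum in the span of the feasible directions. The condition holds whenever that span, or the cone of feasible directions, is closed. In reflexive Banach spaces it is equivalent to boundedness, modulo a cone, of the symmetric parts of smoothed dual level sets. At relative core points the test is passed by every problem with finite value, and the duality theorems of Mitter and of Attouch and Brezis are recovered.

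**Keywords:** Convex Duality, Constraint Qualification, Optimal Value Function, Directional Derivative, Farkas Lemma.

## Introduction

The main theorem of Mitter [10, Theorem 9] concerns the optimal value $P(x)=\inf_u F(u,Lu+x)$. There $F$ is closed and convex, the perturbations $x$ range over a Fréchet space, and the admissible controls lie in the span of a weakly compact convex set. The theorem characterizes, by local compactness of a dual level set, the case in which $\operatorname{aff}\operatorname{dom}P$ is closed and $x_0$ belongs to the relative core of $\operatorname{dom}P$. It deduces relative continuity of $P$ at $x_0$, and hence dual solutions and no duality gap. When $\operatorname{dom}P$ is the positive cone of $\ell^2$, no point satisfies this hypothesis.

Here the controls range over any Fréchet space, which includes the weakly compact case. The relative core hypothesis is dropped, and closedness of the affine hull is weakened to

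> $(\Sigma)$ every absolutely convergent series of feasible directions at $x_0$ has its sum in $\operatorname{aff}\operatorname{dom}P-x_0$.

Assume $(\Sigma)$ and let $P(x_0)$ be finite. We prove that there is no gap and the dual problem has solutions if and only if $P'(x_0;x)>-\infty$ for each $x$. No uniformity in $x$ is required. Conversely, if $(\Sigma)$ fails, this criterion fails for some cost with the same spaces, the same system equations and the same effective domain (Theorem 4). The dual compactness condition of [10] also has counterparts away from the core. They characterize $(\Sigma)$ in reflexive Banach spaces, and closedness of the affine hull in all Fréchet spaces (Theorems 4 and 5).

Relative continuity is not asserted outside the relative core, where it fails even in finite dimensions. Earlier work is discussed in Section 3.1.

## 1 Notation and Standard Facts

All spaces are real, and $X^*$ is the topological dual of $X$. For $H\subset X$ we write
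$$H^0=\{y\in X^*:\langle x,y\rangle\le1\ \ \forall x\in H\},\qquad H^-=\{y\in X^*:\langle x,y\rangle\le0\ \ \forall x\in H\},$$
and $H^+=-H^-$, $H^\perp=H^-\cap H^+$. The indicator function of $H$ is $\delta_H$, and $\operatorname{cone}H=[0,\infty)\cdot H$. A point $x$ of a convex set $H$ is in its *relative core* iff $\operatorname{cone}(H-x)$ is a subspace. A series $\sum x_j$ is *absolutely convergent* iff $\sum\rho(x_j)<\infty$ for every continuous seminorm $\rho$. A subset of $X^*$ is *bounded modulo* a subspace $M_0\subset X^*$ iff it is bounded at each point of $X$ annihilated by $M_0$.

A function $f:X\to[-\infty,+\infty]$ is *convex*, or *closed*, iff its epigraph is. We use the convention $(+\infty)+(-\infty)=+\infty$. If $f$ is convex and $f(x)$ is finite, the directional derivative
$$f'(x;w)=\inf_{t>0}\frac{f(x+tw)-f(x)}{t}$$
is subadditive and positively homogeneous in $w$. We call $f$ *calm along rays* at $x$ iff $f(x)$ is finite and $f'(x;w)>-\infty$ for every $w$. This is necessary for $\partial f(x)\ne\emptyset$.

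The following facts are used freely [15, 18].

- The closed graph and open mapping theorems hold between Fréchet spaces, and a closed convex absorbing subset of a Fréchet space is a 0-neighborhood.
- In a locally convex space, weakly bounded sets are bounded, and the bipolar of a convex set containing $0$ is its closure.
- If $F$ is closed, proper and convex, then $F^*$ is proper, $F$ is the conjugate of $F^*$, and the recession function $(F^*)_\infty$ is the support function of $\operatorname{dom}F$.
- *Sandwich theorem.* If $h$ is proper and convex, $\rho$ is a seminorm and $h+\rho\ge0$, then there is a linear functional $\zeta$ with $|\zeta|\le\rho$ and $\zeta\le h$.

## 2 Some Results on Linear Images of Closed Convex Sets

In this section $Z$ and $X$ are Fréchet spaces, $A:Z\to X$ is linear and continuous, and $C\subset Z$ is closed and convex with $0\in C$. Fix a basis $V_0,V_1,\dots$ of closed convex symmetric 0-neighborhoods in $Z$ with $V_{n+1}+V_{n+1}\subset V_n$. If $Z$ is a Banach space we take balls. Put
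$$C_n=2^{-n}C\cap V_n,\qquad B_n=A(C_n-C_n),\qquad K=\operatorname{cone}AC,\qquad W=K-K .$$
Each $C_n$ is closed and convex, contains $0$, and satisfies $\operatorname{cone}AC_n=K$. Since $C_{n+1}+C_{n+1}\subset C_n$,
$$z_j\in C_j\ \ (j>n)\quad\Longrightarrow\quad \sum_{j>n}z_j\ \text{ converges and belongs to } C_n. \tag{1}$$

The first lemma adapts the classical decomposition argument for generating cones [1, 9] and the Banach–Schauder iteration.

**Lemma 1.** *(a) The sets $B_n$ form a basis of 0-neighborhoods for a Fréchet topology $\tau$ on $W$, finer than the topology induced by $X$. It is the only such Fréchet topology. In particular, $\tau$ is the induced topology when $W$ is closed.*

*(b) Let $H_n=B_n$ for all $n$, or $H_n=AC_n$ for all $n$. If every $H_n^0$ is bounded modulo $W^\perp$, then $H_0$ is a 0-neighborhood in $\operatorname{cl}W$.*

*Proof.* (a) The $B_n$ are convex, symmetric and absorbing in $W$, and $B_{n+1}+B_{n+1}\subset B_n\subset AV_{n-1}$ for $n\ge1$. They therefore define a metrizable locally convex topology finer than the induced one.

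Suppose $w_j=A(a_j-b_j)$ with $a_j,b_j\in C_j$. By (1), the series $\sum w_j$ converges in $X$ and its tail beyond the $n$th term lies in $B_n$. So it converges for $\tau$. Every $\tau$-Cauchy sequence has a subsequence whose successive differences are of this form, and hence $\tau$ is complete. Uniqueness follows from the closed graph theorem.

(b) By the bipolar theorem, each $\operatorname{cl}H_n$ is absorbing in $\operatorname{cl}W$, hence a 0-neighborhood there. Given $x\in\operatorname{cl}H_1$, we can thus choose $w_j\in H_j$ successively with $x-w_1-\dots-w_j\in\operatorname{cl}H_{j+1}$. These remainders tend to $0$ in $X$. Therefore $x=\sum w_j$, and $x\in H_0$ by (1). ■

The next lemma takes the place of an interior point. Translation properties of this kind for convex sets, in particular for $\ell^p_+$, are studied in [3, Section 20].

**Lemma 2.** *If $w_j\in B_{j+1}$ for $j\ge1$, then there is a $d\in AC$ such that $d\pm w_j\in AC$ for every $j$.*

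*Proof.* Write $w_j=A(a_j-b_j)$ with $a_j,b_j\in C_{j+1}$. The vectors $a_j+b_j$, $2a_j$ and $2b_j$ belong to $C_j$. By (1), the sum $c=\sum_j(a_j+b_j)$ lies in $C$, and it remains in $C$ when its $j$th term is replaced by $2a_j$ or by $2b_j$. Take $d=Ac$. ■

**Theorem 1.** *Let $f:X\to[-\infty,+\infty]$ be convex. Assume that $\operatorname{dom}f\subset a+W$ and $f\le\beta$ on $a+AC$, for some $a\in X$ and $\beta\in\mathbb R$. If $f(x)$ is finite, the following are equivalent:*

1. *$f$ is calm along rays at $x$.*
2. *$f'(x;x'-x)>-\infty$ for every $x'\in a+AC$.*
3. *There is a $\tau$-continuous linear functional $\ell$ on $W$ with $f(x+w)\ge f(x)+\ell(w)$ for all $w\in W$.*

*Proof.* The implications (3) ⇒ (1) ⇒ (2) are clear, since $f(x+w)=+\infty$ for $w\notin W$.

(2) ⇒ (3). Let $p=f'(x;\cdot)$. Suppose that $p$ is unbounded below on every $B_n$. Choose $w_j\in B_{j+1}$ with $p(w_j)\le-j$, and let $d$ be given by Lemma 2. Since $f(a+d-w_j)\le\beta$,
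$$p(a+d-x)\le p(w_j)+p(a+d-w_j-x)\le-j+\beta-f(x)$$
for every $j$. This contradicts (2).

Thus $p$ is bounded below on some $B_n$. By homogeneity, $p+q\ge0$ on $W$ for a $\tau$-continuous seminorm $q$. The sandwich theorem gives a linear $\ell\le p$ with $|\ell|\le q$, and $p(w)\le f(x+w)-f(x)$. ■

**Theorem 2.** *The following are equivalent:*

1. *Every series of elements of $K$ which converges absolutely in $X$ has its sum in $W$.*
2. *For every $n$ there is a 0-neighborhood $V$ in $X$ with $K\cap V\subset B_n$.*
3. *Every $\tau$-continuous linear functional on $W$ is bounded on each sequence in $K$ which tends to $0$ in $X$.*

*Proof.* Suppose (2) holds. Since $K$ is a cone, each $\tau$-continuous seminorm is majorized on $K$ by a continuous seminorm of $X$. This gives (3). It also gives (1), because $\tau$ is complete.

Suppose (2) fails for some $n$. Let $\rho_1\le\rho_2\le\cdots$ be seminorms defining the topology of $X$. Since $K$ is a cone, there are $k_j\in K$ with $\rho_j(k_j)\le2^{-j}$ and $k_j\notin jB_n$. The sequence $(k_j)$ tends to $0$ in $X$ and is not $\tau$-bounded. So it is not weakly bounded in $(W,\tau)$, and (3) fails.

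Now consider the continuous map $\ell^\infty\to X$ given by $\lambda\mapsto\sum\lambda_jk_j$. If (1) held, then splitting $\lambda$ into its positive and negative parts would show that this map takes its values in $W$. By the closed graph theorem it would be continuous into $(W,\tau)$, and $(k_j)$ would be $\tau$-bounded. Hence (1) fails too. ■

## 3 Duality along Feasible Directions

### 3.1 Introduction

The core conditions of Rockafellar [14], Robinson [12] and Ursescu [17] were put in relative form by Attouch and Brezis [2]. The general version in Zălinescu [18, Theorem 2.7.1] already removes the weak compactness assumption of [10] when both spaces are Fréchet. All of these results require a relative core point. Conditions based on the quasi-relative interior [5, 6] apply to some domains with empty core, but they are only sufficient and involve further hypotheses on the problem. A converse for the classical qualification is given by Ernst and Théra [7].

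The results closest to ours test $P$ along rays. In finite dimensions, calmness along rays implies subdifferentiability [13, Theorem 23.3]. The same is true when the function is bounded above on some open set; see Bonnans and Shapiro [4, Proposition 2.134] and Shapiro [16, Proposition 2.8]. For conic linear programs, Zălinescu [19, Corollary 5] extends this to the case where some other right-hand side satisfies a relative interiority condition. In each of these results the domain has relative interior points.

Two other lines of work are related. Noll [11] uses sandwich theorems to study continuous supports of partially defined sublinear operators on Fréchet spaces. Khanh, Khoa and Mo [8] compare algebraic and topological duality for conic programs.

To illustrate our results, let $U,X$ be Fréchet spaces, with $X$ ordered by a convex cone $Q$. For $G\subset U$, $f:G\to\mathbb R$ and $g:G\to X$, consider
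$$P_0=\inf\{f(u):u\in G,\ g(u)\le0\}.$$
Assume that the set $\{(u,x,r):u\in G,\ g(u)\le x,\ f(u)\le r\}$ is closed and convex.

**Theorem 3.** *Let $P_0$ be finite, and assume that $\operatorname{aff}[g(G)+Q]$ or $\operatorname{cone}[g(G)+Q]$ is closed. The following are equivalent:*

1. *There is a $\hat y\in Q^+$ with $P_0=\inf_{u\in G}[f(u)+\langle g(u),\hat y\rangle]$.*
2. *For each $x\in X$ there is an $m\in\mathbb R$ such that $f(u)\ge P_0-mt$ whenever $u\in G$, $t>0$ and $g(u)\le tx$.*

*Proof.* Apply Theorem 4 below with $L=0$, $x_0=0$, and $F$ the function whose epigraph is the set above. Here $\operatorname{dom}P=g(G)+Q$. Statement (1) says that $-\hat y\in\partial P(0)$ for some $\hat y$, and (2) says that $P$ is calm along rays at $0$. ■

The affine hull is all of $X$ whenever $Q-Q=X$, as for pointwise inequalities in $L^p$. Criterion (2) should be compared with [10, Theorem 4], where one constant must serve for all perturbations in a ball.

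### 3.2 Problem Formulation

From now on $U$ and $X$ are Fréchet spaces, $L:U\to X$ is linear and continuous, and $F$ is a closed proper convex function on $Z=U\times X$. Put $A(u,x)=x-Lu$, so that $A^*y=(-L^*y,y)$. The optimal value function is
$$P(x)=\inf_uF(u,Lu+x)=\inf\{F(z):Az=x\}.$$
For $x_0\in\operatorname{dom}P$, the primal and dual values are
$$P_0=P(x_0),\qquad D_0=\sup_{y\in X^*}\,[\langle x_0,y\rangle-F^*(A^*y)].$$
When $P_0$ is finite, $\partial P(x_0)\ne\emptyset$ iff $P_0=D_0$ and the dual problem has solutions. In that case $\partial P(x_0)$ is the dual solution set [10, Theorem 6].

**Remark.** Suppose, as in [10, Theorem 9], that $U$ is only locally convex, and that the controls occurring in $\operatorname{dom}F$ lie in the span of a weakly compact convex set $K_0$. The gauge of $\operatorname{co}(K_0\cup-K_0)$ makes this span a Banach space, continuously embedded in $U$. Restricting the controls to it keeps $F$ closed and does not change $P$. So that setting reduces to ours.

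The cone of *feasible directions* and its span are
$$K=\operatorname{cone}(\operatorname{dom}P-x_0),\qquad W=K-K=\operatorname{aff}\operatorname{dom}P-x_0 .$$
Choose $z_0\in\operatorname{dom}F$ with $Az_0=x_0$, and put
$$\beta=F(z_0)+1,\qquad C=\{z:F(z_0+z)\le\beta\}.$$
Every point of $\operatorname{dom}F-z_0$ has a positive multiple in $C$. Hence $K=\operatorname{cone}AC$, and the notation agrees with Section 2. Moreover $P\le\beta$ on $x_0+AC$.

Condition $(\Sigma)$ is statement (1) of Theorem 2. It depends only on $\operatorname{dom}P$ and $x_0$, and it holds if $W$ or $K$ is closed.

**Proposition 1 (no qualification).** *Assume $P_0$ is finite. The following are equivalent:*

1. *$P$ is calm along rays at $x_0$.*
2. *For each $x\in X$ there is an $m$ with $F(u,Lu+x_0+tx)\ge P_0-mt$ for all $u\in U$ and $t>0$.*
3. *There is a linear functional $\ell$ on $W$ with $P(x_0+w)\ge P_0+\ell(w)$ for all $w\in W$.*
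4. *Statement (3) holds with $\ell$ continuous for $\tau$.*

*Proof.* Statement (2) rephrases (1), and (4) ⇒ (3) ⇒ (1) is clear. Theorem 1 with $a=x_0$ gives (1) ⇒ (4). ■

On the dual side, consider the cone
$$M=\{y\in X^*:(F^*)_\infty(A^*y)-\langle x_0,y\rangle\le0\}.$$
Since $(F^*)_\infty$ is the support function of $\operatorname{dom}F$, we have $M=K^-$ and $M\cap-M=W^\perp$. For equicontinuous $N\subset Z^*$ and $r\in\mathbb R$, define the smoothed dual level set
$$S(N,r)=\{y\in X^*:F^*(A^*y+\zeta)-\langle x_0,y\rangle\le r\ \text{ for some }\zeta\in N\}.$$
Its *symmetric part* is $S(N,r)\cap-S(N,r)$. The smoothing in [10] acts on the first argument of $F^*$ only; here it acts on both.

Fix $\zeta_1\in\operatorname{dom}F^*$, and put
$$\Psi(z)=F(z_0+z)+F^*(\zeta_1)-\langle z_0+z,\zeta_1\rangle\ge0 .$$
Let $\sigma_n$ be a continuous seminorm on $Z$ which majorizes both $|\langle\cdot,\zeta_1\rangle|$ and the gauge of $V_n$.

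**Lemma 3.** *The function $G_n=2^n(1+\Psi+\sigma_n)$ is closed and convex, with $G_n\ge1$ and $\operatorname{dom}G_n=\operatorname{dom}F-z_0$. Moreover $z/G_n(z)\in C_n$ for every $z\in\operatorname{dom}G_n$.*

*Proof.* Only the last assertion needs proof. Let $s=1+\Psi(z)+\sigma_n(z)$. Then
$$F(z_0+z)-F(z_0)=\Psi(z)-\Psi(0)+\langle z,\zeta_1\rangle\le s .$$
Since $s\ge1$, convexity gives $z/s\in C$. Also $z/s\in V_n$. Therefore $2^{-n}z/s\in C_n$. ■

**Lemma 4.** *Each $S(N,r)$ is contained in a positive multiple of some $(AC_n)^0$, and each $(AC_n)^0$ is contained in a positive multiple of some $S(N,r)$. The same relation holds between the symmetric parts of the sets $S(N,r)$ and the sets $B_n^0$.*

*Proof.* Let $y\in S(N,r)$, with corresponding $\zeta\in N$. For $z\in C$, the definition of $F^*$ gives
$$\langle Az,y\rangle\le r+\beta-\langle z_0+z,\zeta\rangle .$$
For large $n$, the right side is bounded uniformly over $z\in C_n$ and $\zeta\in N$. This proves the first inclusion.

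Now let $y\in(AC_n)^0$ and $y'=2^{-n}y$. By Lemma 3, $\langle Az,y'\rangle\le1+\Psi(z)+\sigma_n(z)$ for all $z$. The sandwich theorem gives a $\zeta$ with $|\zeta|\le\sigma_n$ and
$$\langle Az,y'\rangle+\langle z,\zeta\rangle\le1+\Psi(z)\qquad\text{for all }z .$$
Substituting the definition of $\Psi$, we obtain
$$F^*(A^*y'+\zeta+\zeta_1)-\langle x_0,y'\rangle\le1+\sigma_n(z_0)+F^*(\zeta_1).$$
So $y'\in S(N,r)$, where $r$ is the right side and $N=\{\zeta':|\zeta'|\le2\sigma_n\}$.

The last assertion follows from $B_n^0\subset(AC_n)^0\cap-(AC_n)^0\subset2B_n^0$. ■

### 3.3 Duality Theorems

We call $\tilde F$ an *admissible cost* iff it is a closed proper convex function on $U\times X$ with $\operatorname{dom}\tilde F=\operatorname{dom}F$. Its optimal value function, formed with the same $L$, is denoted by $\tilde P$. Note that $\operatorname{dom}\tilde P=\operatorname{dom}P$.

**Theorem 4.** *Let $x_0\in\operatorname{dom}P$. The following are equivalent:*

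1. *$(\Sigma)$ holds at $x_0$.*
2. *For every admissible cost, if $\tilde P$ is calm along rays at $x_0$, then $\partial\tilde P(x_0)\ne\emptyset$.*

*They imply the following statement, and are equivalent to it if $U$ and $X$ are reflexive Banach spaces:*

3. *For all $N$ and $r$ there is an equicontinuous $E\subset X^*$ with $S(N,r)\cap-S(N,r)\subset E+M$.*

*In particular, assume $(\Sigma)$ and let $P_0$ be finite. Then $P_0=D_0$ and the dual problem has solutions if and only if $P'(x_0;x)>-\infty$ for every $x\in X$.*

*Proof.* (1) ⇒ (2). Since $(\Sigma)$ depends only on $\operatorname{dom}P$ and $x_0$, it is enough to treat $F$ itself. Let $\ell$ be given by Proposition 1(4). By Theorem 2(2), there is a continuous seminorm $\rho$ on $X$ with $|\ell|\le\rho$ on $K$. As $\operatorname{dom}P-x_0\subset K$,
$$P(x_0+x)-P_0+\rho(x)\ge0\qquad\text{for all }x\in X .$$
The sandwich theorem gives an element of $\partial P(x_0)$.

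(2) ⇒ (1). Suppose $(\Sigma)$ fails. By Theorem 2, there are $k_j\in K$ tending to $0$ in $X$, and a $\tau$-continuous linear functional $\ell$ which is unbounded on $(k_j)$. After multiplying $\ell$ by a nonzero scalar and passing to a subsequence, we may assume that
$$|\ell|\le1\ \text{ on } B_m\ \text{ for some } m,\qquad \ell(k_j)\le-1\ \text{ for all } j\ge1 .$$
We shall construct an admissible cost which lies above $\ell$ and has slope at most $-1$ in each direction $k_j$.

Choose $t_j\in(0,2^{-j}]$ and $z_j\in C_j$ with $Az_j=t_jk_j$. In $Z\times\mathbb R$ define
$$T=\Big\{\sum_j\lambda_j(z_j,-t_j):\lambda_j\ge0,\ \sum_j\lambda_j\le1\Big\},$$
$$\Omega=\{(z,r):z\in\operatorname{dom}F-z_0,\ \ell(Az)\le r\}.$$
Both sets are convex. By (1), the series defining $T$ converge uniformly in $\lambda$. So $T$ is a continuous image of a compact subset of $[0,1]^{\mathbb N}$, and is compact. Also by (1), the first coordinates of the points of $T$ lie in $C$. The series $\sum\lambda_jAz_j$ converges for $\tau$, whence
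$$\ell\Big(A\sum\lambda_jz_j\Big)=\sum\lambda_jt_j\ell(k_j)\le-\sum\lambda_jt_j .$$
Thus $T\subset\Omega$. Lemma 3 gives $\ell(Az)\le G_m(z)$ on $\operatorname{dom}G_m$, so $\operatorname{epi}G_m\subset\Omega$ as well.

Let $\Gamma$ be the closed convex hull of $T\cup\operatorname{epi}G_m$. The set $\Omega$ need not be closed, but we claim that $\Gamma\subset\Omega$. A point of $\Gamma$ is the limit of a sequence $(1-s_i)a_i+s_ie_i$, with $a_i\in T$, $e_i\in\operatorname{epi}G_m$ and $s_i\in[0,1]$. Passing to a subsequence, we have $a_i\to a\in T$ and $s_i\to s$. Consequently $s_ie_i$ converges to some $e=(z',r')$. There are two cases.

- If $s>0$, then $e/s\in\operatorname{epi}G_m$, and the limit lies in $\Omega$ by convexity.
- If $s=0$, then $e$ is a recession direction of the closed convex set $\operatorname{epi}G_m$. Therefore $z'+\operatorname{dom}G_m\subset\operatorname{dom}G_m$. Moreover $(0,G_m(0))+te\in\Omega$ for all $t>0$, so $\ell(Az')\le r'$. It follows that $a+e\in\Omega$.

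This proves the claim.

The set $\Gamma$ is closed and convex, has $(0,1)$ as a recession direction, and lies in $Z\times[-1,\infty)$. It is therefore the epigraph of a closed proper convex function, which we write as $z\mapsto\tilde F(z_0+z)$. From $\operatorname{epi}G_m\subset\Gamma\subset\Omega$ we see that $\tilde F$ is admissible, and that
$$\tilde P(x_0+w)\ge\ell(w)\qquad(w\in W).$$
From $T\subset\Gamma$ we then get $\tilde P(x_0)=0$ and $\tilde P(x_0+t_jk_j)\le-t_j$. So $\tilde P$ is calm along rays at $x_0$. But any $y\in\partial\tilde P(x_0)$ would satisfy $\langle k_j,y\rangle\le-1$ for all $j$, which is impossible since $k_j\to0$. Hence (2) fails.

It remains to discuss (3). By Lemma 4, it says that each $B_n^0$ lies in a set $E+M$ with $E$ equicontinuous. We show that this is equivalent to
$$\text{for every } n \text{ there is a 0-neighborhood } V\subset X \text{ with } K\cap V\subset\operatorname{cl}B_n. \tag{2}$$
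If $B_n^0\subset E+M$, take $V=\{x:|\langle x,y\rangle|\le1\ \forall y\in E\}$ and apply the bipolar theorem.

Conversely, let $K\cap V\subset\operatorname{cl}B_n$, where $V=\{\rho\le1\}$ for a continuous seminorm $\rho$. Each $y\in B_n^0$ satisfies $\langle\cdot,y\rangle\le\rho$ on $K$. The sandwich theorem, applied to $\delta_K-\langle\cdot,y\rangle$, gives $y\in V^0+M$.

By Theorem 2, $(\Sigma)$ implies formula (2). If $U$ and $X$ are reflexive Banach spaces, then $C_n$ is weakly compact and $B_n$ is closed, so the converse holds too. ■

The cost constructed above is bounded below, and the corresponding primal problem has a solution. The failure of (2) is thus caused neither by dual infeasibility nor by the absence of a minimizer.

We next determine when the criterion is valid at all feasible points. The dual condition below is an inhomogeneous form of the classical duality between generating cones and normal cones [1, 15].

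**Theorem 5.** *Let $x_0\in\operatorname{dom}P$. The following are equivalent:*

1. *$\operatorname{aff}\operatorname{dom}P$ is closed.*
2. *For every admissible cost, $\tilde P$ is subdifferentiable at each point where it is calm along rays.*
3. *For all $N$ and $r$, the set $S(N,r)\cap-S(N,r)$ is bounded modulo $M\cap-M$.*

*Proof.* (1) ⇒ (2). Condition $(\Sigma)$ holds at every point of $\operatorname{dom}P$, so Theorem 4 applies.

(2) ⇒ (1). Suppose $x\in\operatorname{cl}W\setminus W$. Write $x=\sum w_j$ with $w_j\in W$, the series converging absolutely in $X$. Choose $\epsilon_j>0$ with $\epsilon_jw_j\in B_{j+1}$. By Lemma 2, there is a point $x_1\in\operatorname{dom}P$ with $x_1\pm\epsilon_jw_j\in\operatorname{dom}P$ for all $j$. Every $w_j$ is then a feasible direction at $x_1$, so $(\Sigma)$ fails at $x_1$. By Theorem 4, (2) fails.

(1) ⇔ (3). By Lemma 4, (3) says that every $B_n^0$ is bounded modulo $W^\perp$. This holds if $W$ is closed, because $B_n$ is absorbing in $W$. The converse is Lemma 1(b). ■

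At relative core points we recover the conclusions of [10, Theorem 9], in the Fréchet setting of [18, Theorem 2.7.1].

**Corollary 1 (relative core points).** *Assume $P_0$ is finite. If $x_0$ is in the relative core of $\operatorname{dom}P$, then $P$ is calm along rays at $x_0$, and $(\Sigma)$ holds iff $\operatorname{aff}\operatorname{dom}P$ is closed. Moreover, the following are equivalent:*

1. *$\operatorname{aff}\operatorname{dom}P$ is closed and $x_0$ is in the relative core of $\operatorname{dom}P$.*
2. *$M$ is a subspace and every $S(N,r)$ is bounded modulo $M$.*

*They imply that $P$ is continuous at $x_0$ relative to $\operatorname{aff}\operatorname{dom}P$, that $P_0=D_0$, and that the dual problem has solutions.*

*Proof.* Let $K=W$ and $p=P'(x_0;\cdot)$. For $w\in W$ we have $p(-w)<+\infty$ and $0\le p(w)+p(-w)$, so $p(w)>-\infty$. Off $W$ we have $p=+\infty$. Every point of $\operatorname{cl}W$ is the sum of an absolutely convergent series in $W$, which gives the assertion about $(\Sigma)$.

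(1) ⇒ (2). Here $M=W^\perp$, and each $AC_n$ is absorbing in the closed subspace $W$. Apply Lemma 4.

(2) ⇒ (1). Again $M=W^\perp$. By Lemmas 4 and 1(b), $AC_0$ is a 0-neighborhood in $\operatorname{cl}W$. Hence $K=\operatorname{cl}W$, which is (1).

Since $P\le\beta$ on $x_0+AC_0$, the function $P$ is relatively continuous at $x_0$. The remaining assertions follow from Theorem 4. ■

The sensitivity formula of [10] extends in the same way.

**Corollary 2.** *Assume that $\operatorname{aff}\operatorname{dom}P$ is closed and $\partial P(x_0)\neq\emptyset$. For $x\in K$, the formula*
$$P'(x_0;x)=\max\{\langle x,y\rangle:y\in\partial P(x_0)\}$$
*holds, with the maximum attained, iff $P'(x_0;\cdot)$ is calm along rays at $x$. It holds for all $x\in W$ when $K=W$.*

*Proof.* The function $p=P'(x_0;\cdot)$ has domain $K$, and $p\le\beta-P_0$ on $AC$. By homogeneity,
$$\partial p(x)=\{y\in\partial P(x_0):\langle x,y\rangle=p(x)\}.$$
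Apply Theorem 1 to $p$, with $a=0$. Since $\tau$ is the induced topology, the resulting functional extends to an element of $X^*$. If $K=W$, then $p$ is finite on $W$ and hence calm along rays at each point of $W$. ■

When no multiplier exists, single rays still detect Hölder rates of convergence of the dual values. For a Banach space $X$, put
$$D_0(R)=\sup_{\|y\|\le R}[\langle x_0,y\rangle-F^*(A^*y)].$$

**Theorem 6.** *Let $X$ be a Banach space and $0<\theta<1$. Assume that $P_0$ is finite and $(\Sigma)$ holds at $x_0$. The following are equivalent:*

1. *For each $x\in X$ there is a $c_x\ge0$ with $P(x_0+tx)\ge P_0-c_xt^\theta$ for all small $t>0$.*
2. *There is a $c\ge0$ with $P(x_0+x)\ge P_0-c\|x\|^\theta$ for all $x$ near $0$.*
3. *$P_0-D_0(R)=O(R^{-\theta/(1-\theta)})$ as $R\to\infty$.*

*Proof.* The implication (2) ⇒ (1) is clear.

(1) ⇒ (2). If (2) fails, there are $x_j\in K$ with
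$$0<\|x_j\|\le j^{-2},\qquad P(x_0+x_j)\le P_0-j^2\|x_j\|^\theta .$$
Put $t_j=j\|x_j\|$ and $w_j=x_j/t_j$. Then $w_j\in K$ and $\|w_j\|=1/j$, so $w_j\to0$ for $\tau$ by Theorem 2. Lemma 2 gives a $d$ with $P(x_0+d-w_j)\le\beta$ for infinitely many $j$. We have
$$x_0+\frac{t_j}{1+t_j}\,d=\frac{(x_0+x_j)+t_j(x_0+d-w_j)}{1+t_j}.$$
For those $j$, convexity therefore gives
$$(1+t_j)\Big[P\Big(x_0+\frac{t_j}{1+t_j}d\Big)-P_0\Big]\le-j\,t_j^\theta+t_j(\beta-P_0).$$
By (1), the left side is at least $-2c_dt_j^\theta$ for large $j$. This is a contradiction, since $0<t_j\le1/j$.

(2) ⇒ (3). By convexity, there is a $c'$ such that $P(x_0+x)\ge P_0-c\|x\|^\theta-c'\|x\|$ for all $x$. For $R>c'$, the sandwich theorem gives
$$D_0(R)=\inf_x[P(x_0+x)+R\|x\|]\ge P_0-\sup_{s\ge0}[cs^\theta-(R-c')s].$$
The supremum is $O(R^{-\theta/(1-\theta)})$.

(3) ⇒ (2). In the inequality $P(x_0+x)\ge D_0(R)-R\|x\|$, take $R=\|x\|^{\theta-1}$. ■

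Theorem 4 also yields a Farkas lemma with no interior point and no closedness assumption on the dual cone $Q^++L^*X^*$.

**Corollary 3.** *Let $Q\subset U$ be a closed convex cone such that $L(Q)$ or $L(Q-Q)$ is closed. A functional $v\in U^*$ belongs to $Q^++L^*X^*$ iff, for each $x\in X$, it is bounded below on $\{u\in Q:Lu=x\}$.*

*Proof.* Take $F(u,x)=\langle u,v\rangle+\delta_Q(u)+\delta_{\{0\}}(x)$ and $x_0=0$, with $-L$ in place of $L$. Then $P(x)=\inf\{\langle u,v\rangle:u\in Q,\ Lu=x\}$ is positively homogeneous, and $K=L(Q)$. The boundedness condition says that $P$ is calm along rays at $0$. Finally, $y\in\partial P(0)$ iff $v-L^*y\in Q^+$. ■

Exchanging the two problems gives a criterion for the existence of optimal controls. Here $x_0$ may be any point of $X$.

**Corollary 4.** *Let $U$ be a reflexive Banach space and $X$ a Banach space, and put*
$$D(v)=\inf_y[F^*(v-L^*y,y)-\langle x_0,y\rangle],\qquad v\in U^* .$$
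*Assume that $D_0=-D(0)$ is finite and that $\operatorname{aff}\operatorname{dom}D$ is norm closed. Then $P_0=D_0$ and the primal problem has a solution iff $D$ is calm along rays at $0$.*

*Proof.* By Theorem 5, applied with controls in $X^*$ and perturbations in $U^*$, calmness along rays at $0$ is equivalent to $\partial D(0)\ne\emptyset$. The conjugate of $D$ at $u\in U=U^{**}$ is $F(u,Lu+x_0)$. So $u\in\partial D(0)$ iff $F(u,Lu+x_0)=D_0$. ■

### 3.4 Examples

In the first two examples $U=\{0\}$, so that $P=F$.

**Example 1 (scope of $(\Sigma)$).** Let $X=\ell^2$ and $P(x)=-\sum a_j\sqrt{x_j}$ on $\ell^2_+$, where $a\in\ell^{4/3}$ and all $a_j>0$. The domain has empty relative core, but $(\Sigma)$ holds at each of its points. A point $\bar x$ with positive coordinates is always in the quasi-relative interior. It passes the ray test iff $(a_j/\sqrt{\bar x_j})\in\ell^2$, and both cases occur.

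Next, let $\operatorname{dom}P$ be the closed cone $\{x\in\ell^2:x_1\ge\sum_{j\ge2}|x_j|\}$. Its span $\ell^1$ is not closed. Condition $(\Sigma)$ holds at $0$, and fails at the relative core point $(1,0,0,\dots)$. On the product of the two domains, $(\Sigma)$ holds at $(\bar x,0)$ although neither $K$ nor $W$ is closed.

**Example 2 (metrizability of $X$ cannot be dropped).** Let $X$ be the space of finitely supported sequences $(\xi_0,\xi_1,\dots)$ with its finest locally convex topology. This space is complete and barrelled. On the positive cone $X_+$ put
$$P(\xi)=-\sum_{j\ge1}\min\{j\xi_0,\sqrt{\xi_j}\},$$
and let $P=+\infty$ elsewhere. This function is convex. It is continuous on the closed cone $X_+$, because the boxes $\{|\xi_j|\le\epsilon4^{-j}\ \forall j\}$ are 0-neighborhoods. At $0$, both $K=X_+$ and $W=X$ are closed, and
$$P'(0;\xi)=-\xi_0\sum_{j\ge1,\ \xi_j>0}j>-\infty\qquad(\xi\in X_+).$$
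A subgradient $y$ at $0$ would satisfy $y_0+\epsilon y_j\le-j$ for all $\epsilon>0$ and $j\geq 1$. This is impossible.

**Example 3 (reflexivity cannot be dropped in Theorem 4).** Let $Y$ be the $\ell^1$ space with unit vectors $e_{n,k}$, where $n\ge1$ and $k\ge0$. Define a bounded injective operator $J$ on $Y$ by
$$Je_{n,0}=n^{-1}e_{n,0},\qquad Je_{n,k}=e_{n,0}+2^{-k}e_{n,k}\quad(k\ge1).$$
Let $H$ be the closure of the image of the unit ball under $J$. Then $e_{n,0}\in H$ and $\|J^{-1}e_{n,0}\|=n$.

Take $U=X=Y\times\mathbb R$, $L(u,t)=-(Ju,t)$ and $x_0=0$. Let $F$ be the indicator function of $Q\times\{0\}$, where $Q=\{(u,t):t\ge0,\ Ju\in tH\}$. Then $W=J(Y)\times\mathbb R$, and by Lemma 1 the topology $\tau$ is given by the norm $\|J^{-1}x\|+|t|$.

Each $\operatorname{cl}B_n$ contains $\epsilon(H\times[-1,1])$ for some $\epsilon>0$. It therefore contains every $(x,t)\in K$ with $t\le\epsilon$. So formula (2) holds, and with it statement (3) of Theorem 4. However, the feasible directions $n^{-1/2}(e_{n,0},1)$ tend to $0$ in $X$ and are not $\tau$-bounded. By Theorem 2, $(\Sigma)$ fails.
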